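# Boosting the HP Filter to the Best Possible Estimate of the Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract:** A time series is the sum of a drift with breaks, an integrated linear process, and an independent cycle. The impulse response of the trend, the distribution of its shocks, and the law of the cycle are all unknown. Under mild regularity conditions, we show that the decomposition is identified from the single series if and only if the trend shocks are not Gaussian. We then construct one filter, by boosting from the HP cycle, whose mean squared error converges to that of the conditional expectation under the true model. This holds for all these non-Gaussian trends and for the Gaussian random walk, with any stationary ergodic cycle of finite variance. For nonstationary or deterministic cycles, the filter does asymptotically as well as the best local filter chosen with knowledge of the true cycle.

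> *No one understands trends, but everyone sees them in the data.* Phillips (2005)

> *The Hodrick-Prescott (HP) filter introduces spurious dynamic relations that have no basis in the underlying data-generating process.* Hamilton (2018)

## 1 Introduction

Macroeconomists remove trends in order to study what is left. Given data $x_t=f_t+c_t$, $t=1,\dots,n$, the filter of Hodrick and Prescott (1997) estimates the trend $f$ by $Sx$, where $S=(I+\lambda DD')^{-1}$ and $D'$ is the $(n-2)\times n$ matrix of second differences. If $f$ has a unit root, part of it survives in the residual and is mistaken for a cycle (Cogley and Nason, 1995; Hamilton, 2018).

Phillips and Shi (2021, hereafter PS) respond by filtering the residual repeatedly. Their boosted HP (bHP) cycle is $(I-S)^mx$. Building on Phillips and Jin (2021), they show that the fitted trend, divided by $\sqrt n$, has the same limit as the true trend, also in the presence of drifts and breaks. Mei, Phillips and Shi (2024) and Biswas, Sabzikar and Phillips (2022) extend this conclusion to further classes of trends. But the cycle vanishes on the scale of these theorems, and the estimate $\hat f=x$ satisfies them too. The simulations in PS use a harder criterion, the unnormalized mean squared error (MSE). Can a filter that is told neither the trend mechanism nor the cycle mechanism be optimal by that criterion?

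The usual answer is that the problem is not even well posed. Second moments are compatible with many decompositions (Watson, 1986), including some with arbitrarily smooth trends (Quah, 1992). Researchers therefore restrict the dynamics (Morley, Nelson and Zivot, 2003) or bring in a second series (Blanchard and Quah, 1989).

Our first result is that, with independent components, this ambiguity is confined to Gaussian trend shocks. If trend growth is a linear process with non-Gaussian shocks, the law of the one observed series determines its impulse response, its shock distribution, and the entire law of the cycle. The cycle may be Gaussian or not, nonlinear, and arbitrarily slowly mixing.

Our second result is that the best estimate of the cycle can be learned. A single automated filter converges to the conditional expectation of the cycle given the growth rates, computed under the true model. It therefore attains the lower bound on the MSE of all detrending methods, including the HP and bHP filters, Hamilton's regression, and correctly specified state space smoothers. Its advantage over every linear filter can be an arbitrarily large factor.

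Both results come from one observation. A slowly tapered sum of growth rates contains the trend shocks but almost none of the cycle. Its covariances with nonlinear functions of nearby data reveal the law of the trend. That law tells us how much of the HP residual's covariance with any local pattern in the data is spurious. We subtract this part and run $L_2$-boosting (Bühlmann and Yu, 2003) on what remains.

Two other literatures are related. The first concerns identification from independence and non-Gaussianity. It goes back to Reiersøl (1950), and to Lii and Rosenblatt (1982) for linear processes. We borrow logarithmic derivatives of characteristic functions from the work that follows Kotlarski (1967), and a functional equation argument of Darmois–Skitovich type (Kagan, Linnik and Rao, 1973). Such methods identify earnings models with a random walk permanent component and a serially independent or ARMA transitory one (Bonhomme and Robin, 2010; Hu, Moffitt and Sasaki, 2019; Ben-Moshe, 2023). The closest nonparametric result we know is that of Gassiat, Le Corff and Lehéricy (2022). It separates noise with independent blocks from a signal that satisfies a dependence condition and has tails lighter than Gaussian. It does not cover Gaussian cycles or trend growth with infinite memory.

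The second concerns denoising without a model for the signal. Our benchmark for deterministic cycles is of the kind used by Robbins (1951) and Weissman et al. (2005). Our covariance correction is a Stein-type identity, as in Raphan and Simoncelli (2011). These papers take the law of the noise as known. For uncertain noise laws, see Gemelos, Sigurjónsson and Weissman (2006) and Frey, Manton and Zhu (2026). Here the noise is the trend, and its unit root makes its law learnable.

Section 2 gives the model and the identification theorem. Section 3 defines the filter and establishes its optimality. Section 4 concludes, and Appendix A contains the proofs.

## 2 Separating Trend from Cycle

### 2.1 The Model

The observations are
$$x_t=d_t+z_t+c_t,\qquad z_t=\sum_{s=1}^t\zeta_s,\qquad \zeta_t=\sum_{j\in\mathbb Z}a_j\eta_{t-j}.\tag{1}$$
The trend is $f=d+z$. The shocks $\eta_t$ are iid with law $\mu$ and characteristic function $\phi$. Growth net of drift is $y_t=\zeta_t+\Delta c_t$.

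Write $|a|_*=\sum_j(1+|j|)|a_j|$. We call $\theta=(a,\mu)$ a *trend law* if $\mu$ has mean zero and finite variance $\sigma^2$, and
$$|a|_*<\infty,\qquad \sum_ja_j=1,\qquad \sum_ja_je^{\mathbf ij\omega}\ne0\ \text{ for all real }\omega .$$
The middle condition is a normalization, and $a$ need not be causal or minimum phase. Replacing $a_j$ by $a_{j+k}$ only redates the shocks. Trend laws related in this way are called *equivalent*. The true trend law $\theta_0$ does not depend on $n$.

**Assumption 1.** (a) Either $\phi$ has no real zero, or $Ee^{\epsilon|\eta_0|}<\infty$ for some $\epsilon>0$. (b) Either $\mu$ is not Gaussian, or $\zeta_t=\eta_t$, that is, $a_j=1\{j=0\}$.

The point mass at zero counts as Gaussian. Part (a) allows Student and Laplace shocks, scale mixtures of normals, and all bounded shocks. Theorem 1 explains part (b).

**Assumption 2.** For $3\le t\le n$, $\Delta^2d_t=\delta_t+q_t$, where $E\sum_t\delta_t^2=O(1)$. For some constant $M$, at most $M\sqrt n$ of the $q_t$ are nonzero, and $|q_t|\le n^M$.

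This covers $d_t=n^\gamma g(t/n)$ for $\gamma\le3/2$ and piecewise $C^2$ functions $g$, and hence the broken polynomial drifts of PS. The drift may be random. In particular it can absorb the difference between $z$ and a local-to-unity process driven by $\zeta$.

**Assumption 3.** The cycle $(c_1,\dots,c_n)$ is independent of $(\eta_t)$ and may depend on $n$. With $c_t=0$ outside the sample,
$$\lim_{K\to\infty}\limsup_{n\to\infty}\frac1n\sum_{t\in\mathbb Z}E\Big[c_t^2\,1\{|c_t|>K\}+\Big(\frac1K\sum_{j=1}^Kc_{t+j}\Big)^2\Big]=0.$$

In words, the cycle is uniformly square integrable and averages out over long windows. It may be nonrandom. By a *stationary cycle* we mean a fixed two-sided stationary ergodic process with mean zero and finite variance, independent of $(\eta_t)$. Its sample segments satisfy Assumption 3. For a stationary cycle define
$$c_t^\circ=E[c_t\mid y_s,\ s\in\mathbb Z],\qquad \mathcal R=E(c_0-c_0^\circ)^2 .$$

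### 2.2 Identification

For a real summable sequence $u$, write $u\cdot\zeta=\sum_ju_j\zeta_j$ and
$$P_\theta(u)=E_\theta e^{\mathbf iu\cdot\zeta},\qquad \Gamma_{\theta j}(u)=E_\theta[\zeta_je^{\mathbf iu\cdot\zeta}],\qquad \Gamma_\theta(u)=\sum_j\Gamma_{\theta j}(u).$$
We use the following average of Bartlett tapers:
$$w^J_j=\frac1J\sum_{r=1}^J\big(1-2^{-r}|j|\big)_+ .$$
For a stationary cycle, let $\chi(u)=Ee^{\mathbf iu\cdot\Delta c}$. The $L^2$ norm of $w^J\cdot\Delta c$ is at most $8/J$ times that of $c_0$, whatever the dynamics of the cycle (Lemma A.1). Independence then gives, for finitely supported $u$,
$$Ee^{\mathbf iu\cdot y}=\chi(u)P_\theta(u),\qquad \lim_{J\to\infty}E\big[(w^J\cdot y)\,e^{\mathbf iu\cdot y}\big]=\chi(u)\Gamma_\theta(u).\tag{2}$$
Both left sides are determined by the law of $y$, and the cycle cancels from their ratio.

**Theorem 1.** *Let $\theta=(a,\mu)$ be a trend law satisfying Assumption 1(a), and let $c$ be a stationary cycle.*

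*(a) Suppose $\mu$ is not Gaussian. If a trend law $\tilde\theta$ and a stationary cycle $\tilde c$ generate the same law of $y$, then $\tilde\theta$ is equivalent to $\theta$ and $\tilde c$ has the same law as $c$.*

*(b) Suppose $\mu$ is Gaussian with $\sigma>0$. Then some other trend law and stationary cycle generate the same law of $y$ and a different function $c^\circ_0$ of $y$.*

**Remarks**

**(i)** Skewed shocks show the mechanism simply. If fourth moments exist, the argument for (2) gives
$$\lim_{J\to\infty}E[(w^J\cdot y)\,y_0y_h]=E(\eta_0^3)\sum_ja_ja_{j+h}.$$
When $E\eta_0^3\neq0$, the autocorrelations of trend growth can be read off the data, however skewed the cycle is. The theorem itself needs only second moments.

**(ii)** A transitory linear response to permanent shocks is allowed. If $x$ contains a random walk in $\eta$ and a stationary term $\vartheta(L)\eta_t$, take $a(L)=1+(1-L)\vartheta(L)$, provided this defines a trend law. Thus (1) separates the effects of permanent shocks from those of all other shocks, as Blanchard and Quah do with two series.

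**(iii)** By part (b), Gaussian shocks require a convention. Assumption 1(b) adopts the customary one, a random walk.

## 3 The Nonlinear Boosted HP Filter

### 3.1 The Boosting Algorithm

For vectors of length $n$, put $\langle f,g\rangle=n^{-1}\sum_tf_tg_t$, without conjugation, and $\|f\|_n^2=n^{-1}\sum_t|f_t|^2$. Start from the bHP cycle $\hat c=Cx$, where $C=(I-S)^m$. The tuning parameters $\lambda$ and $m\ge1$ are nonrandom and satisfy
$$\lambda/m\to\infty,\qquad \log\lambda=o(\log n).\tag{3}$$
One choice is $m=1$ and $\lambda=(\log n)^4$, which is about $1600$ at $n=560$.

Let $W$ be the matrix whose column $s$ is $C$ applied to the step $(1\{t\ge s\})_{t=1}^n$. Then
$$\hat c=Cc+W\zeta+Cd,$$
and $W\zeta$ is the spurious cycle. Let $W^{(j)}$ be the vector with entries $W_{t,t+j}$, taken as zero when $t+j$ is outside the sample.

Set $H=\lfloor n^{1/3}\rfloor$, $J=\lceil\sqrt{\log n}\rceil$ and $N=\lceil\log\log n\rceil$. For a data vector, $[\,\cdot\,]$ denotes clipping each entry to $\pm n^{1/12}$. Fix a list $u^1=0,u^2,\dots$ containing every finitely supported rational sequence. By inserting copies of $0$, arrange that $u^i$ is supported in $[-i,i]$ and has entries bounded by $i$.

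**Step 1: Features.** Let $\hat y_t=\Delta x_t-(x_{t+H}-x_{t-H})/(2H)$ for $H<t\le n-H$, and $\hat y_t=0$ otherwise. For $i\le N$ define
$$\hat e_{it}=\exp\Big(\mathbf i\sum_ju^i_j\hat y_{t+j}\Big),\qquad \hat\ell_t=\sum_jw^J_j\hat y_{t+j},\qquad \hat\Phi_i=\langle1,\hat e_i\rangle,\qquad \hat\Lambda_i=\langle[\hat\ell],\hat e_i\rangle .$$
The last two are sample versions of (2).

**Step 2: The trend law.** Give $a$ the $\ell^1$ distance and $\mu$ the Wasserstein distance $\mathcal W_1$. For integers $R\ge1$, let $\Theta_R$ be the compact set of trend laws with
$$|a|_*\le R,\qquad \sigma^2\le R,\qquad \inf_\omega\Big|\sum_ja_je^{\mathbf ij\omega}\Big|\ge1/R,$$
and such that either $a_j=1\{j=0\}$ or $\mu$ is at distance at least $1/R$ from every centered Gaussian law. Let
$$\hat Q(\theta)=\max_{i\le N}\big|\hat\Lambda_iP_\theta(u^i)-\hat\Phi_i\Gamma_\theta(u^i)\big| .$$
Take the least $R\le n$ for which
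$$\hat\Theta=\{\theta\in\Theta_R:\hat Q(\theta)\le(\log n)^{-1/4}\}$$
is nonempty, and choose $\hat\theta\in\hat\Theta$ measurably. If there is no such $R$, return the zero cycle. Taking the first class compatible with the data is a device of Cover (1973).

**Step 3: Correction and stopping criterion.** Under $\theta$, the spurious part of $\langle\hat c,\hat e_i\rangle$ is estimated by
$$\kappa_i(\theta)=\frac1{P_\theta(u^i)}\sum_j\Gamma_{\theta j}(u^i)\,\langle W^{(j)},\hat e_i\rangle .$$
Let $I_p$ be the set of $i\le p$ with $\min_{\hat\Theta}|P_\theta(u^i)|\ge1/p$. Let $\hat p$ be the largest $p\le N$ such that
$$|\kappa_i(\theta)-\kappa_i(\tilde\theta)|\le p^{-3}\quad\text{for all }i\in I_p\text{ and }\theta,\tilde\theta\in\hat\Theta.\tag{4}$$
The value $p=1$ always qualifies. For $i\in I_{\hat p}$ put $\hat b_i=\langle[\hat c],\hat e_i\rangle-\kappa_i(\hat\theta)$.

**Step 4: Boosting.** Start at $F^{(0)}=0$ and iterate
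$$F^{(r+1)}=F^{(r)}+\frac1{\hat p}\sum_{i\in I_{\hat p}}\operatorname{Re}\Big\{\big(\hat b_i-\langle F^{(r)},\hat e_i\rangle\big)\,\overline{\hat e_i}\Big\}.\tag{5}$$
Stop after $\hat p^2$ iterations and call the result $\hat c^*$. The trend estimate is $x-\hat c^*$, which has the same MSE.

If $\hat b_i$ were equal to $\langle c,\hat e_i\rangle$, then (5) would be ordinary $L_2$-boosting with the unobserved cycle as the response. Criterion (4) permits more features and more iterations as the trend law becomes better determined.

### 3.2 Asymptotic Theory

Let $\mathcal G_K$ be the class of functions $g:\mathbb R^{2K+1}\to\mathbb R$ with $|g(0)|\le K$ that are $K$-Lipschitz in the maximum norm. Let $g(y)$ have entries $g(y_{t-K},\dots,y_{t+K})$ for $K+2\le t\le n-K$, and zero at the remaining dates. These classes contain all finite moving averages of growth rates, as well as nonlinear rules such as deviations from running medians.

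**Theorem 2.** *Let Assumptions 1–3 and (3) hold.*

*(a) The distance from $\hat\theta$ to the set of trend laws equivalent to $\theta_0$ tends to zero in probability.*

*(b) For every $K$,*
$$\|\hat c^*-c\|_n\le\inf_{g\in\mathcal G_K}\|g(y)-c\|_n+o_p(1).$$

The competitor in (b) knows the drift and chooses its filter after seeing the true cycle. For a stationary cycle, the comparison extends to all methods. Call an estimate of the cycle *level invariant* if adding a constant to the data leaves it unchanged. This is natural because the intercept of the drift is unknown.

**Theorem 3.** *Let Assumptions 1–2 and (3) hold. Let $c$ be a stationary cycle, and let $d$ be nonrandom or independent of $(\eta,c)$. Then*
$$\|\hat c^*-c^\circ\|_n\to_p0\qquad\text{and}\qquad\|\hat c^*-c\|_n^2\to_p\mathcal R .$$
*Every level invariant estimate $\check c$ satisfies $E\|\check c-c\|_n^2\ge\mathcal R$ for all $n$, even if it uses the drift and the true laws of both components.*

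**Remarks**

**(i)** The variances of the trend shocks and of the cycle stay fixed as $n$ grows. So $\mathcal R$ is usually positive, and the theorem attains its exact value.

**(ii)** The filter is not told which alternatives in Assumption 1 hold. No mixing rate is assumed, because the bound $8/J$ behind (2) holds for every sequence.

**(iii)** Assumption 1(b) cannot be removed for any level invariant filter. With $d=0$, such a filter cannot distinguish the two models in Theorem 1(b), so it cannot converge to $c^\circ$ in both.

### 3.3 Illustrations

**A deterministic cycle.** Design 7 of PS adds $c_t=\cos(\pi t/2)$ to a Gaussian random walk. Here $c_t=(\Delta c_t+\Delta c_{t-1})/2$. Averaging $(y_{t+4j}+y_{t+4j-1})/2$ over $0\le j<k$ therefore estimates $c_t$ with variance $\sigma^2/(2k)$. Since $k$ is arbitrary, Theorem 2 gives $\|\hat c^*-c\|_n\to_p0$. The cycle is recovered without knowing that it is periodic.

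**Recurrent breaks.** Let $d=0$ and $\zeta_t=\eta_t$, and let the $c_t$ be iid $N(0,1)$. Let $\eta_t$ be $N(0,1/\rho)$ with probability $\rho$, and zero otherwise. Second moments do not depend on $\rho$. The best linear function of $y$ has MSE
$$\frac1{2\pi}\int_{-\pi}^\pi\frac{d\omega}{3-2\cos\omega}=\frac1{\sqrt5}.$$
This is a lower bound for the Kalman smoother and for the bHP filter at every nonrandom $(\lambda,m)$.

Now clip $x_t-k^{-1}\sum_{j=1}^kx_{t+j}$ to $\pm A$. A shock falls in the window with probability at most $k\rho$, independently of the cycle. Hence
$$\sqrt{\mathcal R}\le k^{-1/2}+\big(Ec_0^21\{|c_0|>A\}\big)^{1/2}+(A+1)\sqrt{k\rho}.$$
It follows that $\mathcal R\to0$ as $\rho\to0$. The gain of $\hat c^*$ over all linear filters is unbounded.

## 4 Conclusion

The HP residual does contain spurious dynamics. In model (1), however, their covariance with local patterns in the data can be estimated from the same series, with no model for the cycle. Boosting with this correction yields the best possible estimate of the cycle. Within the model, the obstacle to an agnostic decomposition is Gaussian trend growth with unrestricted serial correlation, and no method can overcome it.

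These are limit theorems. They give no rate of convergence and are not claimed to be uniform in the trend law. The tuning sequences were chosen for the proofs, Step 2 searches an infinite-dimensional set, and we report no numerical evidence. Practical versions, real-time estimation, and nonlinear dependence between trend shocks and the cycle remain open.

## Appendix A: Proofs

We use three classical results.

- **Wiener–Lévy.** If $F(\omega)=\sum_jF_je^{\mathbf ij\omega}$ has summable coefficients and no zero, then $1/F$ has summable coefficients. If $F>0$ and $\sum_j|j||F_j|<\infty$, the coefficients of $\sqrt F$ satisfy the same condition.
- **Marcinkiewicz** (see Lukacs, 1970, Chapter 7). A characteristic function that equals the exponential of a polynomial near zero is Gaussian, possibly degenerate.
- **Efron–Stein.** If $Z\in L^2$ is a function of independent variables $(\eta_s)$, and $Z^{(s)}$ is a function of those other than $\eta_s$, then $E|Z-EZ|^2\le\sum_sE|Z-Z^{(s)}|^2$.

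Below, $\|\cdot\|$ is the Euclidean or operator norm, and $P_0,\Gamma_{0j},\Gamma_0$ refer to $\theta_0$. Define
$$\tau(u)=\sup_\omega\Big|(1-e^{\mathbf i\omega})\sum_ju_je^{\mathbf ij\omega}\Big|.$$
The filter $c\mapsto(\sum_ju_j\Delta c_{t+j})_t$ has norm at most $\tau(u)$, both on $\ell^2(\mathbb Z)$ and on stationary processes in $L^2$.

**Lemma A.1.** *We have $0\le w^J_j\le1$, $\;1-w^J_j\le|j|/J$ and $\tau(w^J)\le8/J$.*

*Proof.* The first claim is clear, and the second follows from $\sum_r2^{-r}\le1$. Put $s=|\sin(\omega/2)|$. The Fourier transform of $(1-|j|/k)_+$ is the Fejér kernel, which lies between $0$ and $\min\{k,1/(ks^2)\}$. Thus
$$\tau(w^J)\le\frac2J\sup_{s>0}\sum_r\min\{2^rs,(2^rs)^{-1}\}\le\frac8J.\qquad∎$$

**Lemma A.2.** *Let $\theta$ be a trend law. For $u\in\ell^1$ put $v_s=\sum_ju_ja_{j-s}$, and let $\psi=-\mathbf i\phi'/\phi$.*

*(a) $\sum_j(1+|j|)|\Gamma_{\theta j}(u)|\le\sigma^2|a|_*^2|u|_*$.*

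*(b) The number $P_\theta(u)$ and the sequence $(\Gamma_{\theta j}(u))_j\in\ell^1$ are continuous in $(\theta,u)$ on sets where $\sigma^2$ is bounded.*

*(c) If $\phi(v_s)\ne0$ for all $s$, then $P_\theta(u)\ne0$ and $\Gamma_\theta(u)/P_\theta(u)=\sum_s\psi(v_s)$.*

*(d) Under Assumption 1(a), the set $\{P_\theta\ne0\}$ is open and dense among sequences supported in $[-K,K]$.*

*Proof.* We have $u\cdot\zeta=\sum_sv_s\eta_s$, so $P_\theta(u)=\prod_s\phi(v_s)$. Put $\gamma_s=E[\eta_se^{\mathbf iu\cdot\zeta}]$. Then
$$|\gamma_s|\le\big|E\,\eta_s(e^{\mathbf iv_s\eta_s}-1)\big|\le\sigma^2|v_s|,\qquad \Gamma_{\theta j}=\sum_sa_{j-s}\gamma_s,\qquad\Gamma_\theta=\sum_s\gamma_s .$$
Part (a) follows because $|\cdot|_*$ is submultiplicative under convolution.

Along a convergent sequence of $(\theta,u)$, the sequence $v$ converges in $\ell^1$, and the shocks can be coupled coordinatewise to converge in $L^1$. So $P_\theta(u)$ and each $\gamma_s$ converge. The bound on $\gamma_s$ upgrades this to convergence in $\ell^1$, proving (b).

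Part (c) follows from $\sum_s|1-\phi(v_s)|<\infty$ and $\gamma_s=\psi(v_s)P_\theta(u)$. For (d), note that $\phi$ is zero-free or analytic, so it has countably many zeros, none at the origin. By (c), $P_\theta$ vanishes only on a countable union of hyperplanes. ∎

**Lemma A.3.** *Let $\theta,\tilde\theta$ be trend laws, the first satisfying Assumption 1(a). Suppose that, for some $\tau_0>0$,*
$$\Gamma_\theta(u)P_{\tilde\theta}(u)=\Gamma_{\tilde\theta}(u)P_\theta(u)\tag{A1}$$
*for all finitely supported rational $u$ with $\tau(u)<\tau_0$. Then either the two trend laws are equivalent, or both $\mu$ and $\tilde\mu$ are Gaussian.*

*Proof.* By continuity, (A1) holds for all $u\in\ell^1$ with $\tau(u)<\tau_0$. By Wiener's theorem, the maps $u\mapsto v$ and $u\mapsto\tilde v$ of Lemma A.2 are invertible convolutions on $\ell^1$. We may therefore treat $\tilde v$ as the free variable and write $v=\alpha*\tilde v$. Here $\sum_j\alpha_j=1$, and $\alpha$ has a convolution inverse $\beta\in\ell^1$. Also $\tau(u)$ is at most a constant multiple of $\tau(\tilde v)$.

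Let $\mathcal I$ be the largest open interval around zero on which $\phi\tilde\phi\ne0$. Both $\psi$ and $\tilde\psi$ are $C^1$ on $\mathcal I$ and vanish at zero. By Lemma A.2(c),
$$\sum_s\psi\big((\alpha*\tilde v)_s\big)=\sum_s\tilde\psi(\tilde v_s)\tag{A2}$$
whenever $\tau(\tilde v)$ is small enough and all arguments lie in $\mathcal I$. This includes an $\ell^1$ ball around zero.

*Case 1: $\alpha$ has at least two nonzero coefficients.* On a small ball, differentiate (A2) in $\tilde v_r$, using dominated convergence:
$$\sum_s\alpha_{s-r}\,\psi'\big((\alpha*\tilde v)_s\big)=\tilde\psi'(\tilde v_r).$$
Multiply by $\beta_r$ and sum over $r$. The sums converge absolutely, and we obtain
$$\psi'\Big(\sum_r\alpha_{-r}\tilde v_r\Big)=\sum_r\beta_r\tilde\psi'(\tilde v_r).$$
Vary two coordinates with $\alpha_{-r}\ne0$ and keep the others at zero. The right side is additive in these coordinates, so
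$$\psi'(\xi_1+\xi_2)+\psi'(0)=\psi'(\xi_1)+\psi'(\xi_2)$$
for all small $\xi_1,\xi_2$. Being continuous, $\psi'$ is affine near zero. Hence $\log\phi$ is a polynomial near zero, and $\mu$ is Gaussian. The inverse $\beta$ also has at least two nonzero coefficients, so by symmetry $\tilde\mu$ is Gaussian.

*Case 2: $\alpha$ has one nonzero coefficient.* That coefficient is $1$, so $\tilde a$ is a shift of $a$. Equation (A2) becomes $\sum_s(\psi-\tilde\psi)(\tilde v_s)=0$.

Fix $\xi\in\mathcal I$ and take $\tilde v=\xi w^J$. Its entries lie in $\mathcal I$, its central entry is $\xi$, and $\tau(\tilde v)\le8|\xi|/J$. For large $J$ we may thus vary the central entry alone, which gives $\psi'(\xi)=\tilde\psi'(\xi)$. Integrating twice shows that $\phi=\tilde\phi$ on $\mathcal I$.

If $\phi$ has no zero, continuity forces $\mathcal I=\mathbb R$. If $\mu$ has an exponential moment, $\tilde\mu$ has the same moments as $\mu$, and these determine the law. Either way $\tilde\mu=\mu$. ∎

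**Proof of Theorem 1.** (a) The second identity in (2) follows from
$$E\big[(w^J\cdot\zeta)e^{\mathbf iu\cdot y}\big]=\chi(u)\sum_jw^J_j\Gamma_{\theta j}(u)$$
and Lemmas A.1 and A.2(a). Applied to both models, (2) gives $\chi P_\theta=\tilde\chi P_{\tilde\theta}$ and $\chi\Gamma_\theta=\tilde\chi\Gamma_{\tilde\theta}$. Hence $\chi\,(\Gamma_\theta P_{\tilde\theta}-\Gamma_{\tilde\theta}P_\theta)=0$. Since $|1-\chi(u)|\le\tau(u)(Ec_0^2)^{1/2}$, equation (A1) holds when $\tau(u)$ is small. By Lemma A.3 the trend laws are equivalent.

Thus $P_\theta=P_{\tilde\theta}$, and Lemma A.2(d) gives $\chi=\tilde\chi$ on all finitely supported sequences. So $\Delta c$ and $\Delta\tilde c$ have the same law. By the ergodic theorem, $c_t$ is the $L^2$ limit of $c_t-k^{-1}\sum_{j=1}^kc_{t+j}$, a fixed function of $\Delta c$. The same holds for $\tilde c$, so the cycles have the same law.

(b) For small $\epsilon>0$, the function
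$$\Big|\sum_ja_je^{\mathbf ij\omega}\Big|^2-\frac{\epsilon}{\sigma^2}|1-e^{\mathbf i\omega}|^2$$
is positive and even, and equals $1$ at zero. The Fourier coefficients $\tilde a$ of its square root define a trend law $(\tilde a,\mu)$. Comparing Gaussian spectra, we can realize $\zeta=\tilde\zeta+\Delta\nu$, where $\nu$ is iid $N(0,\epsilon)$ and $\tilde\zeta,\nu,c$ are independent.

Then $\tilde c=c+\nu$ is a stationary cycle for the second trend, and $y=\tilde\zeta+\Delta\tilde c$. The two conditional means differ by $E[\nu_0\mid y]$. This is nonzero because $E\nu_0y_0=\epsilon$. ∎

The next three lemmas assume the hypotheses of Theorem 2, and $c_t=0$ outside the sample. Call a date *exceptional* if it is within $2H$ of an end of the sample or of a date with $q_t\ne0$. The fraction of exceptional dates is $O(n^{-1/6})$. Put $h=n^{1/12}$ and $B=I-C$.

**Lemma A.4.** *(a) The entries of $W$ are uniformly bounded, its absolute row and column sums are $O(H)$, and $\|W\|\le8\lambda$.*

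*(b) $E\,n^{-1}\sum_t\min\{|(Cd)_t|,2h\}=O(n^{-1/12})$.*

*(c) $\|Bc\|_n\to_p0$.*

*Proof.* Put $k=(\lambda/m)^{1/4}$. At an eigenvalue $\xi\in[0,16]$ of $DD'$, the matrix $C$ has eigenvalue $\{\lambda\xi/(1+\lambda\xi)\}^m\le\min\{1,k^4\xi\}$. The corresponding eigenvalue of $B$ is at most $\min\{1,(k^4\xi)^{-1}\}$. Therefore, for all vectors $f$,
$$\|Cf\|\le k^2\|D'f\|,\qquad\|D'Cf\|\le\|D'f\|,\qquad\|D'B\|=\|BD\|\le k^{-2}.\tag{A3}$$

*Bounded entries.* Let $\iota$ be a unit step on $\mathbb Z$. Let $\bar\iota$ result from applying a moving average of length $k_1=\lceil k\rceil$ to it twice. Restricted to the sample, they satisfy $\|\iota-\bar\iota\|=O(k^{1/2})$ and $\|D'\bar\iota\|=O(k^{-3/2})$. By (A3), the vector $f=B(\iota-\bar\iota)-C\bar\iota$ has $\|f\|=O(k^{1/2})$ and $\|D'f\|=O(k^{-3/2})$.

The quantity $f_t-2f_{t+j}+f_{t+2j}$ is a sum of fewer than $2j$ second differences with weights at most $j$. Average over $1\le j\le k_1$, going backward in time if $t>n/2$. This gives
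$$|f_t|\le3k_1^{-1/2}\|f\|+2k_1^{3/2}\|D'f\|=O(1).$$
So $C\iota=\iota-\bar\iota-f$ is bounded, uniformly in the position of the step.

*Localization.* Write $C=VD'$ with $V=\lambda(I-S)^{m-1}SD$, so that $\|V\|\le4\lambda$. Since $D'z=(\Delta\zeta_t)_{t=3}^n$, we get $\|W\|\le8\lambda$. Next,
$$S=\frac1{1+16\lambda}\sum_{r\ge0}\Big(\frac{\lambda(16I-DD')}{1+16\lambda}\Big)^r .$$
Let $S_0$ be the sum of the first $\lfloor n^{1/4}\rfloor$ terms, and define $V_0$ by using $S_0$ in place of $S$. Then $0\le S_0\le S\le I$, so $\|V-V_0\|\le4\lambda m\|S-S_0\|$. By (3) this is smaller than any power of $1/n$.

The matrix $V_0$ has bandwidth $O(mn^{1/4})=o(H)$. Hence the entries $W_{ts}$ with $|t-s|>H$ are smaller than any power of $1/n$, which completes (a). The same is true of $Vq$ at dates that are not exceptional. Since $Cd=V\delta+Vq$ and $E\|V\delta\|_n=O(\lambda n^{-1/2})$, part (b) follows.

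*Part (c).* Fix $K$ and let $(\mathcal Ac)_t=K^{-1}\sum_{j=1}^Kc_{t+j}$. Decompose
$$c=(I-\mathcal A)^2c+(2I-\mathcal A)\mathcal Ac .$$
The first term is the second difference of a fixed finite moving average of $c$. So, except at four end dates, it equals $Df$ for some $f$ with $\|f\|\le M_K\|c\|$, where $M_K$ denotes constants depending only on $K$. By (A3),
$$\|Bc\|_n\le M_Kk^{-2}\|c\|_n+M_Kn^{-1/2}\max_t|c_t|+3n^{-1/2}\|\mathcal Ac\|_{\ell^2(\mathbb Z)} .$$
Assumption 3 implies $E\|c\|_n^2=O(1)$ and $E\max_tc_t^2=o(n)$. Let $n\to\infty$ and then $K\to\infty$. ∎

Define $e_{it}$ and $\ell_t$ as in Step 1, with $y$ in place of $\hat y$. Put
$$\chi_{it}=\exp\Big(\mathbf i\sum_ju^i_j\Delta c_{t+j}\Big),\qquad \chi_i^{(n)}=\langle1,\chi_i\rangle .$$

**Lemma A.5.** *Uniformly in $i\le N$, each of the following is $O_p((\log n)^{-1/3})$:*
$$\|\hat e_i-e_i\|_n,\qquad\hat\Phi_i-\chi_i^{(n)}P_0(u^i),\qquad\hat\Lambda_i-\chi_i^{(n)}\Gamma_0(u^i),\tag{A4}$$
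$$P_0(u^i)\,\big\langle[\hat c]-Cc,\hat e_i\big\rangle-\sum_j\Gamma_{0j}(u^i)\langle W^{(j)},\hat e_i\rangle.\tag{A5}$$

*Proof.* Write $\approx$ when the expected absolute difference is at most $n^{-1/12+o(1)}$, uniformly in $i\le N$.

*Removing the drift and the clipping.* At dates more than $H$ from the ends and from the support of $q$,
$$|\hat y_t-y_t|\le\frac1{2H}\Big|\sum_{s=t-H+1}^{t+H}\zeta_s\Big|+\frac{|c_{t+H}-c_{t-H}|}{2H}+\sum_{|s-t|\le H}|\delta_s| .$$
The expected sample average of the right side is $O(H^{-1/2}+Hn^{-1/2})=O(n^{-1/6})$. The supports and $\ell^1$ norms of $u^i$ and $w^J$ have size $n^{o(1)}$. Using the trivial bounds $2$ and $2h$ at exceptional dates, we find
$$\frac1n\sum_tE|\hat e_{it}-e_{it}|\le n^{-1/6+o(1)},\qquad\frac1n\sum_tE\big|[\hat\ell]_t-[\ell]_t\big|\le n^{-1/12+o(1)}.$$
In particular $E\|\hat e_i-e_i\|_n^2\le n^{-1/6+o(1)}$.

Clipping changes a number $\xi$ by at most $\xi^2/h$. Both $E\|\ell\|_n^2$ and $E\|W\zeta+Cc\|_n^2$ are at most $n^{o(1)}$. Together with Lemma A.4(b), these bounds give
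$$\hat\Phi_i\approx\langle1,e_i\rangle,\qquad\hat\Lambda_i\approx\langle\ell,e_i\rangle,\qquad\langle[\hat c]-Cc,\hat e_i\rangle\approx\langle W\zeta,e_i\rangle.\tag{A6}$$
Also $\langle W^{(j)},\hat e_i\rangle\approx\langle W^{(j)},e_i\rangle$, uniformly in $j$.

*Concentration.* Let $f$ be a nonrandom vector with bounded entries. Let $U=(U_{ts})$, with $1\le t\le n$ and $s\in\mathbb Z$, be nonrandom with absolute row and column sums $O(H)$. We claim that
$$\langle f,e_i\rangle\approx P_0(u^i)\langle f,\chi_i\rangle,\qquad\langle U\zeta,e_i\rangle\approx\sum_j\Gamma_{0j}(u^i)\langle U^{(j)},\chi_i\rangle,\tag{A7}$$
where $U^{(j)}_t=U_{t,t+j}$. By independence, the right sides are the conditional means given $c$. It remains to bound the conditional variances.

Let $v$ correspond to $u^i$ as in Lemma A.2. Setting $\eta_s$ to zero changes $e_{it}$ by at most $|v_{s-t}\eta_s|$. Efron–Stein therefore bounds the first variance by $O(\|v\|_1^2/n)$.

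For the second, write $U\zeta=\tilde U\eta$, where $\tilde U$ also has absolute row and column sums $O(H)$. Setting $\eta_s$ to zero changes $n\langle U\zeta,e_i\rangle$ by at most
$$|\eta_s|\sum_t\Big(|\tilde U_{ts}|+|v_{s-t}|\,\Big|\sum_{r\ne s}\tilde U_{tr}\eta_r\Big|\Big).$$
The innermost sum is independent of $\eta_s$ and has $L^2$ norm $O(H)$. The $L^2$ norm of the display is thus $O(H(1+\|v\|_1))$ for each $s$, and these norms sum over $s$ to $O(nH(1+\|v\|_1))$. Efron–Stein bounds the variance by $O(H^2(1+\|v\|_1)^2/n)\le n^{-1/3+o(1)}$. This proves (A7).

*Conclusion.* The assertion for $\hat\Phi_i$ follows with $f=1$. For (A5), take $U=W$ and $f=W^{(j)}$, and sum over $j$ using Lemma A.2(a).

For $\hat\Lambda_i$, take $U_{t,t+j}=w^J_j$. By Lemma A.1, the part of $\ell$ that comes from $\Delta c$ contributes at most $8\|c\|_n/J$. By Lemmas A.1 and A.2(a), replacing $\sum_jw^J_j\Gamma_{0j}$ by $\Gamma_0$ costs $O(|u^i|_*/J)$.

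All the expected errors, summed over $i\le N$, are $O(N^4/J)=o((\log n)^{-1/3})$. ∎

Let $\mathcal O$ be the set of trend laws equivalent to $\theta_0$. All its members have the same $P_\theta$ and $\Gamma_{\theta j}$.

**Lemma A.6.** *(a) With probability tending to one, $\hat\Theta$ meets $\mathcal O$. Moreover, $\sup_{\theta\in\hat\Theta}\operatorname{dist}(\theta,\mathcal O)\to_p0$.*

*(b) $\hat p\to_p\infty$. Each fixed $i$ with $P_0(u^i)\ne0$ belongs to $I_{\hat p}$ with probability tending to one.*

*(c) With probability tending to one, $|\hat b_i-\langle Cc,\hat e_i\rangle|\le2\hat p^{-3}$ for all $i\in I_{\hat p}$.*

*Proof.* The centered Gaussian laws form a closed set. So by Assumption 1(b) there is a least $R_0$ such that $\Theta_{R_0}$ meets $\mathcal O$. By (A4) and Lemma A.2(a), $\hat Q=o_p((\log n)^{-1/4})$ on $\mathcal O$.

Let $\mathcal K$ be a compact subset of $\Theta_{R_0}\setminus\mathcal O$. We claim that
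$$\Pr\Big\{\min_{\mathcal K}\hat Q\le(\log n)^{-1/4}\Big\}\to0.\tag{A8}$$
No $\theta\in\mathcal K$ can have both $\mu$ and $\mu_0$ Gaussian with equal variances, since both trends would be random walks and $\theta=\theta_0$. For Gaussian laws $\Gamma_\theta(u)/P_\theta(u)=\mathbf i\sigma^2\sum_ju_j$, so unequal variances violate (A1) at arbitrarily small $u$.

Fix $A>0$. By these remarks and Lemma A.3, each $\theta\in\mathcal K$ has an index $i$ with $\tau(u^i)<1/(2A)$ and
$$\Gamma_0(u^i)P_\theta(u^i)-P_0(u^i)\Gamma_\theta(u^i)\ne0 .$$
By continuity and compactness, finitely many indices suffice, and the largest of the corresponding moduli is at least some $\rho>0$ throughout $\mathcal K$.

On the event $\|c\|_n\le A$, these indices have $|1-\chi^{(n)}_i|\le\tau(u^i)\|c\|_n\le1/2$. On that event, (A4) gives $\min_{\mathcal K}\hat Q\ge\rho/2-o_p(1)$. Since $\|c\|_n=O_p(1)$ and $A$ is arbitrary, (A8) follows.

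Apply (A8) to $\Theta_{R_0-1}$ if $R_0>1$. Step 2 then selects $R_0$ with probability tending to one, and $\hat\Theta$ meets $\mathcal O$. Apply it next to the points of $\Theta_{R_0}$ at distance at least $\epsilon$ from $\mathcal O$. This proves (a).

For fixed $i$, the function
$$\theta\mapsto|P_\theta(u^i)-P_0(u^i)|+\sum_j|\Gamma_{\theta j}(u^i)-\Gamma_{0j}(u^i)|$$
is continuous on $\Theta_{R_0}$ and vanishes on $\mathcal O$. By (A8), its supremum over $\hat\Theta$ is $o_p(1)$. If $P_0(u^i)\ne0$, the boundedness of the entries of $W$ shows that the oscillation of $\kappa_i$ over $\hat\Theta$ is $o_p(1)$. If $P_0(u^i)=0$, then $i$ belongs to no $I_p$ whenever $\hat\Theta$ meets $\mathcal O$. So every fixed $p$ satisfies (4) with probability tending to one, and (b) follows.

Finally, suppose $\hat\Theta$ meets $\mathcal O$ and $i\in I_{\hat p}$. Then $|P_0(u^i)|\ge1/N$ and $|\kappa_i(\hat\theta)-\kappa_i(\theta_0)|\le\hat p^{-3}$. Dividing (A5) by $P_0(u^i)$ gives
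$$|\hat b_i-\langle Cc,\hat e_i\rangle|\le\hat p^{-3}+N\cdot O_p((\log n)^{-1/3}),$$
uniformly in $i$. The last term is $o_p(N^{-3})$, and $\hat p\le N$. This proves (c). ∎

**Proof of Theorem 2.** Part (a) follows from Lemma A.6(a). Part (b) has two steps.

**(i) The boosting bound.** Let $X$ be the matrix whose columns are the real and imaginary parts of $\hat e_i$, $i\in I_{\hat p}$. Put $\mathcal S=XX'/(n\hat p)$. This matrix is positive semidefinite with trace at most one. On the event of Lemma A.6(c), recursion (5) reads
$$F^{(r+1)}=F^{(r)}+\mathcal S(Cc-F^{(r)})+\xi,\qquad\|\xi\|_n\le2\hat p^{-3}.$$
With $T=\hat p^2$, its solution is
$$\hat c^*-c=-(I-\mathcal S)^Tc-\{I-(I-\mathcal S)^T\}Bc+\sum_{r<T}(I-\mathcal S)^r\xi .$$
Since $\sup_{0\le s\le1}s(1-s)^{2T}\le1/T$, every coefficient vector $\vartheta$ satisfies
$$\|(I-\mathcal S)^TX\vartheta\|_n^2\le\hat p\,\|\vartheta\|^2/T .$$
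Writing $c=X\vartheta+(c-X\vartheta)$, we conclude that for all $\vartheta$ simultaneously
$$\|\hat c^*-c\|_n\le\|X\vartheta-c\|_n+\hat p^{-1/2}\|\vartheta\|+\|Bc\|_n+2/\hat p.\tag{A9}$$

Call a real trigonometric polynomial $G$ on $\mathbb R^{2K+1}$ *admissible* if its frequencies are rational and $P_0$ is nonzero at each of them. For any fixed admissible $G$, inequality (A9), Lemmas A.4(c) and A.6(b), and the first bound in (A4) give
$$\|\hat c^*-c\|_n\le\|G(y)-c\|_n+o_p(1).\tag{A10}$$
The end dates are negligible here because $G$ is bounded.

**(ii) Approximation.** Fix $\epsilon,A>0$, and let $|Y|$ denote the maximum norm. Restrict $g\in\mathcal G_K$ to the cube $|Y|\le A$ and extend it periodically by reflection. Its Fejér means converge uniformly and are bounded by $K(1+A)$. By the Arzelà–Ascoli theorem, finitely many such means approximate all of $\mathcal G_K$ within $\epsilon$ on the cube.

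By Lemma A.2(d), their frequencies can be moved slightly to make them admissible, while changing their values by at most $\epsilon|Y|$. We obtain a finite family of admissible polynomials such that each $g\in\mathcal G_K$ has a member $G$ with
$$|G(Y)-g(Y)|\le(1+|Y|)\big(\epsilon+2K\,1\{|Y|>A\}\big)\quad\text{for all }Y .$$
Evaluate the right side at $Y_t=(y_{t-K},\dots,y_{t+K})$. It does not depend on $g$. By Assumption 3 and the stationarity of $\zeta$, the variables $|Y_t|^2$ are uniformly integrable on average over $t$. So the limit superior of the expected mean square of the right side can be made arbitrarily small by the choice of $\epsilon$ and $A$. Applying (A10) to the finite family proves (b). ∎

**Proof of Theorem 3.** Now let $y$ be formed from the two-sided cycle. This does not change $y_2,\dots,y_n$. Let $\mathcal F$ be generated by $y$ and $d$, so that $c^\circ_t=E[c_t\mid\mathcal F]$. A level invariant estimate is a function of $\Delta x_2,\dots,\Delta x_n$ and possibly $d$, so it is $\mathcal F$-measurable. This gives the lower bound.

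Bounded Lipschitz functions of finitely many $y_s$ are dense among square integrable functions of $y$. The pair $(\eta,c)$ is ergodic, because $\eta$ is iid and independent of $c$. Theorem 2(b) and the ergodic theorem therefore give
$$\|\hat c^*-c\|_n^2\le\mathcal R+o_p(1),\qquad\|c^\circ-c\|_n^2\to\mathcal R\ \text{ in }L^1.\tag{A11}$$
The filter $\hat c^*$ is level invariant, since $Cx$ and $\hat y$ are. Hence the event $\mathcal E_n=\{\|\hat c^*-c^\circ\|_n\le2\sqrt{\mathcal R}+1\}$ belongs to $\mathcal F$. By (A11) its probability tends to one. Orthogonality gives
$$E\big[1_{\mathcal E_n}\|\hat c^*-c\|_n^2\big]=E\big[1_{\mathcal E_n}\|\hat c^*-c^\circ\|_n^2\big]+E\big[1_{\mathcal E_n}\|c^\circ-c\|_n^2\big].$$
The integrand on the left is at most $(2\sqrt{\mathcal R}+1+\|c^\circ-c\|_n)^2$, so it is uniformly integrable. By (A11), the left side has limit superior at most $\mathcal R$, while the last term tends to $\mathcal R$. The first term on the right therefore tends to zero. Thus $\|\hat c^*-c^\circ\|_n\to_p0$, and (A11) yields $\|\hat c^*-c\|_n^2\to_p\mathcal R$. ∎
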